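# The convergence rate of Regula Falsi methods on Brownian paths, with and without scaling factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Scaling Factor Regula Falsi (SFRF) methods when the function is a Brownian path, the standard model of a random continuous function. Every such method with factors in $(0,1]$ converges linearly with probability one, and its bracket after $n$ evaluations has length at most $2^{-2n/3+o(n)}$. The classic Regula Falsi can be solved exactly: its bracket has length $e^{-n+o(n)}$ almost surely, so it is faster than bisection. If the negative ordinates carry a fixed weight $w$, the exponent $1$ becomes $2w\log w/(w^2-1)$. Scaling factors can change the exponent in both directions. When all of them are small enough it is close to $2/3$, which is slower than bisection, and we construct a scaling function for which it exceeds $1$. The exact exponents of the Illinois, Pegasus and Anderson–Björck methods are not determined.

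*Keywords:* Real function zeros; Modified Regula Falsi; Bracketing; Brownian bridge; Rate of convergence

## 1. Introduction

A bracketing method for $f(x)=0$ needs only continuity and a change of sign. The usual analysis of its speed needs much more, namely an expansion of $f$ at the root.

Regula Falsi is in general linear on smooth functions, and one end of its bracket may stay fixed forever; see [11] for its convergence on continuous functions. The Illinois [3], Pegasus [4] and Anderson–Björck [1] methods accelerate it by multiplying the retained ordinate by a factor $\gamma$. Fernández-Díaz and Menéndez-Pérez [5] collected these methods in the SFRF family, described by a function $\gamma=F(\xi,\zeta)$ of two ratios of ordinates. They pose the convergence problem for all continuous functions, but their rates concern roots with a multiplicity.

This leaves a natural question. *How fast is an SFRF method on a random continuous function, and does the scaling factor help there?*

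The closest earlier work is the average-case theory of zero finding. Graf, Novak and Papageorgiou [6] showed that bisection need not be optimal on average. Novak [9] studied mean errors under the Brownian bridge measure, where convergence is only linear, so the qualitative fact of linear convergence is not new. For integrated Wiener measures, whose paths are smooth, Novak, Ritter and Woźniakowski [10] proved that a hybrid of secant and bisection is almost optimal. Bouthat, Luneau and Petitclerc [2] recently found stationary laws and mean contraction factors for bisection with random cuts, which do not use the sizes of the ordinates. We know of no exact almost sure rate for Regula Falsi on a Brownian path, and of no analysis of scaling factors there.

In this work we will describe the iteration by a dimensionless state, and prove bounds valid for the whole family. We will then find the stationary law of the classic method in closed form, which gives the rate $1/e$ per evaluation. Finally, we will use this law to show that small factors slow the method down, and that a factor derived from the multiple-root formula of [5] speeds it up. No convergence theorem of [5] is used.

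## 2. Developing the probabilistic framework

Let $f$ be a standard Brownian bridge on $[a,b]$ with arbitrary given values $f(a)<0<f(b)$. Arithmetic is exact and there are no stopping tests. Almost sure statements extend to $f=g+\sigma W$, on the event of a sign change, where $W$ is a Brownian motion, $\sigma>0$, and $g$ is absolutely continuous with $g'\in L^2$. This follows by rescaling and the Cameron–Martin theorem.

**Definition.** After $n$ steps the bracket is $[a_n,b_n]$, with length $R_n$. The *state* and the *exponents* are
$$s_n=(A_n,B_n)=\frac{(|f(a_n)|,|f(b_n)|)}{\sqrt{R_n}}\in Q=(0,\infty)^2,\qquad \lambda_n=-\frac1n\log\frac{R_n}{R_0}.$$
We put $\lambda_-=\liminf\lambda_n$ and $\lambda_+=\limsup\lambda_n$. For bisection $\lambda_n=\log2$.

For a state $s=(A,B)$ we write
$$S=A+B,\qquad L=-\log(AB),\qquad V=1+S+\max(L,0).$$
The sublevel sets of $V$ are compact in $Q$. A prime denotes the value after one step. We write $\varphi_t$ for the $N(0,t)$ density, $\varphi=\varphi_1$, and $\Phi$ for the standard normal distribution function.

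By induction, given the values already computed, $f$ is a Brownian bridge on the current bracket. If the next point is $c=a_n+pR_n$, with $0<p<1$, then
$$Y:=f(c)/\sqrt{R_n}=pB-(1-p)A+\sqrt{p(1-p)}\,Z,$$
where $Z$ is standard normal and independent of the past. The retained fraction $q=R_{n+1}/R_n$ and the new state are
$$
\begin{aligned}
&q=p, && s'=(A,Y)/\sqrt p, && \text{if } Y>0,\\
&q=1-p, && s'=(|Y|,B)/\sqrt{1-p}, && \text{if } Y<0.
\end{aligned}\tag{1}
$$
We put $r=-\log q$. In both cases
$$S'=S\sqrt q\pm Z\sqrt{1-q}\le S+|Z|.\tag{2}$$

For SFRF methods we reflect the graph when necessary, so that $A$ always belongs to the older endpoint. This only exchanges the coordinates in the second line of (1). Let $\bar\gamma$ be the accumulated scaling factor, initially $1$. The algorithm of [5] becomes the following.

**Algorithm 1.** *One SFRF step.*

(i) Take $p=\bar\gamma A/(\bar\gamma A+B)$ and compute $Y$.

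(ii) (Sign inversion) If $Y<0$, put $s'=(B,|Y|)/\sqrt{1-p}$ and $\bar\gamma'=1$.

(iii) If $Y>0$, put $s'=(A,Y)/\sqrt p$ and $\bar\gamma'=\gamma\bar\gamma$.

In [5], $\gamma=F(\xi,\zeta)$ with $\xi=Y/B$ and $\zeta=Y/(\bar\gamma A)$. We allow $\gamma$ to be any measurable function of the data computed so far, with values in $(0,1]$. The classic method has $\gamma\equiv1$.

**Definition.** A step is a *secant step* if it is the first one or follows a sign inversion. Otherwise it is *modified*. It is *unscaled* if it starts with $\bar\gamma=1$, and *scaled* otherwise.

Since $p\le A/S$, the conditional probability $P$ of a sign inversion satisfies $P\ge\frac12$. At an unscaled step $p=A/S$ and $Y$ is centred. Then $q$ equals $p$ or $1-p$ according to a fair coin independent of $|Z|$, and
$$s'=\big(S\sqrt q,\ |Z|\sqrt{1-q}\big),\qquad L'=\tfrac12L-\log|Z|.\tag{3}$$

## 3. General convergence properties

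We write $E_i$ for expectation given the first $i$ steps, and $\langle X_i\rangle_n=\frac1n\sum_{i<n}X_i$. The letter $C$ denotes absolute constants, unless a dependence is indicated. We often use the strong law for martingales in this form: if $X_i$ is adapted and $\sup_iEX_i^2<\infty$, then almost surely
$$X_n/n\to0,\qquad \langle X_{i+1}-E_iX_{i+1}\rangle_n\to0.\tag{4}$$

**Lemma 1.** *For every $s\in Q$ and $p\in(0,1)$ there is a random variable $N\ge1$, whose moments are bounded independently of $s$ and $p$, such that*
$$V'\le V+\log(1+V)+N,\qquad 0\le r\le4(V+N).$$
*At an unscaled step, $V'\le V/\sqrt2+N$ on the event $q\le\frac12$.*

**Proof.** Let $\nu$ and $\sigma$ be the mean and standard deviation of $Y$, and let $d=\max(|\nu|,\sigma)$. We claim that
$$\Pr(|Y|\le td)\le2t\qquad(t>0).$$
If $d=\sigma$, the density of $Y$ is everywhere at most $1/d$. If $d=|\nu|$, on $[-d/2,d/2]$ it is at most $\varphi(d/2\sigma)/\sigma\le1/d$. This proves the claim, since the case $t>\frac12$ is trivial. Hence
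$$N=1+|Z|+\log^+(d/|Y|)$$
has uniformly bounded moments.

Put $m=\max(pB,(1-p)A)$. If $|\nu|<m/2$, both terms in this maximum exceed $m/2$. Then $\sigma^2AB>m^2/2$, and so $\sigma\ge m/S$. In every case, therefore, $d\ge m/(2+S)$. By (1), $A'B'\ge AB|Y|/m$, which gives
$$L'\le L+\log(2+S)+\log(d/|Y|).$$
Together with (2), this proves the first inequality.

The retained ordinate is at least $AB/S$. After division by $\sqrt q$ it is at most $S'\le S+|Z|$. Thus $r\le2\log(S+|Z|)+2\log S+2L\le4(V+N)$.

The last assertion follows from (3), because $d/|Y|=1/|Z|$ at an unscaled step. □

**Lemma 2.** *For every SFRF method and every integer $j\ge1$, we have $\sup_nEV_n^j<\infty$, and $\limsup\langle V_i^j\rangle_n\le C_j$ almost surely. The constant $C_j$ depends only on $j$.*

**Proof.** By Lemma 1, every step satisfies
$$V'^j\le1.01\,V^j+C_jN^j.\tag{5}$$
At an unscaled step with $q\le\frac12$, the coefficient $1.01$ can be multiplied by $2^{-j/2}$. This event has probability at least $\frac12$, so at unscaled steps
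$$E\,V'^j\le0.87\,V^j+C_j.\tag{6}$$

Put $W_i=V_i^j$ if step $i$ is a secant step, and $W_i=1.1\,V_i^j$ if it is modified. At a secant step we use (6). At a modified step we use (5) and $P\ge\frac12$. Since $1.1\cdot0.87$ and $1.01\cdot1.05/1.1$ are both below $0.97$,
$$E_iW_{i+1}\le0.97\,W_i+C_j.$$
This bounds all moments. Averaging the same inequality and applying (4) proves the second assertion. □

**Theorem 1.** *There is an absolute constant $\Lambda$ such that every SFRF method with factors in $(0,1]$ satisfies, almost surely,*
$$\tfrac23\log2\le\lambda_-\le\lambda_+\le\Lambda .$$
*Moreover, if $x_n$ is the newest endpoint and $\alpha$ is the root common to all brackets, then*
$$\log|x_n-\alpha|=\log R_n+o(n),\qquad \log|f(x_n)|=\tfrac12\log R_n+o(n).$$

**Proof.** We have $\lambda_n=\langle r_i\rangle_n=\langle E_ir_i\rangle_n+o(1)$ by (4). Lemmas 1 and 2 give the upper bound.

For the lower bound, let $H(P)=-P\log P-(1-P)\log(1-P)$. Gibbs' inequality and the concavity of $H$ on $[\frac12,1]$ give
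$$E_ir_i=-P_i\log(1-p_i)-(1-P_i)\log p_i\ge H(P_i)\ge2(1-P_i)\log2.$$
Let $I_i$ be the indicator that step $i$ is modified, and put $\theta_n=\langle I_i\rangle_n$. Since $1-P_i=E_iI_{i+1}$, we obtain $\lambda_n\ge2\theta_n\log2-o(1)$. Since $H(P_i)=\log2$ at secant steps, we also have $\lambda_n\ge(1-\theta_n)\log2-o(1)$. The larger of $2\theta_n$ and $1-\theta_n$ is at least $\frac23$.

Finally, $|f(x_n)|=B_n\sqrt{R_n}$ and $|\log B_n|\le V_n=o(n)$, which proves the formula for the residual. For the error we have $|x_n-\alpha|\le R_n$. Conversely, $f$ is Hölder continuous of every order $\beta<\frac12$, so $|x_n-\alpha|\ge c\,|f(x_n)|^{1/\beta}$ for some random $c>0$. Let $\beta\to\frac12$ and use $\log R_n=O(n)$. □

Thus the bracket, the error and the residual all lead to the same comparison of methods.

## 4. The exact rate of the classic method

In this section $A$ and $B$ refer to the left and right endpoints, as in (1). We treat the more general rule
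$$p=\frac{wA}{wA+B},\qquad w>0\ \text{fixed}.\tag{7}$$
The case $w=1$ is the classic method. For $w\ne1$, the rule applies a permanent factor to the negative ordinate. It is then not an SFRF method, because the factor is never reset.

**Lemma 3.** *Under (7), the law of $s_2$ given $s_0$ is absolutely continuous. Its density is bounded below by a positive continuous function of $(s_0,s_2)\in Q^2$.*

**Proof.** Suppose that the first step retains the left endpoint. Then $A_1$ is determined by $s_0$, and $B_1$ has a positive Gaussian density on $(0,\infty)$. The ordinate retained in the second step becomes either
$$\sqrt{A_1(wA_1+B_1)/w}\qquad\text{or}\qquad\sqrt{B_1(wA_1+B_1)}.$$
Both have positive derivative in $B_1$, and the second is a diffeomorphism of $(0,\infty)$. Given $s_1$, the new ordinate again has a positive Gaussian density on $(0,\infty)$. The case in which the right endpoint is retained first is symmetric.

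This proves absolute continuity. The left–right sequence supplies the lower bound, since all these maps and densities depend smoothly on $s_0$. □

**Theorem 2.** *Under (7), the probability density*
$$\pi_w(A,B)=\frac4{1+w}\,(wA+B)\,\varphi(A+B)\tag{8}$$
*is invariant. For all initial data, almost surely,*
$$\lim_{n\to\infty}\lambda_n=\frac{2w\log w}{w^2-1},\tag{9}$$
*with the value $1$ at $w=1$. In particular, the classic Regula Falsi satisfies $R_n=e^{-n+o(n)}$.*

**Proof.** *Invariance.* Put $k=4/(1+w)$. Since $\int_0^\infty S^2\varphi(S)\,dS=\frac12$, the function (8) has integral $1$. If $s$ has this density, the bridge formula shows that $(A,B,Y)$ has density
$$k\,(wA+B)\,\varphi_p(A+Y)\,\varphi_{1-p}(B-Y).\tag{10}$$

On $Y>0$, change to the variables $A'=A/\sqrt p$, $B'=Y/\sqrt p$ and $\tau=(1-p)/p$. Then
$$B=wA\tau,\qquad wA+B=wA/p,\qquad dA\,dB\,dY=wA\,p\;dA'\,dB'\,d\tau .$$
Hence (10) becomes
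$$k\,(wA')^2\,\varphi(A'+B')\,\varphi_\tau(wA'\tau-B').$$
The classical integral $\int_0^\infty\varphi_\tau(y)e^{-v^2\tau/2}d\tau=e^{-v|y|}/v$ gives
$$\int_0^\infty\varphi_\tau(v\tau-y)\,d\tau=\frac1v\qquad(v>0,\ y\ge0).\tag{11}$$
The right side does not depend on $y$, and this is what makes the method solvable. Integrating out $\tau$, we find that the event $Y>0$ contributes
$$k\,wA'\,\varphi(A'+B').\tag{12}$$

On $Y<0$, take $A'=|Y|/\sqrt{1-p}$, $B'=B/\sqrt{1-p}$ and $\tau=p/(1-p)$. Now $A=B\tau/w$, and (10) becomes
$$k\,w^{-1}B'^2\,\varphi(A'+B')\,\varphi_\tau(B'\tau/w-A').$$
By (11), this event contributes
$$k\,B'\,\varphi(A'+B').\tag{13}$$
The sum of (12) and (13) is (8).

*The stationary mean of $r$.* Put $T=wA+B$. Let $D$ be $wA'$ on $Y>0$ and $B'$ on $Y<0$. By (1) and (7), $D=T\sqrt q$, so $r=2\log T-2\log D$. The law of $T$ is given by (8), and that of $D$ by (12) and (13). Both logarithms are integrable.

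Use the coordinates $A=xS$, $B=(1-x)S$, and put $t=wx+1-x$. The terms in $\log S$ cancel, leaving
$$Er=\frac4{1+w}\int_0^1\big[t\log t-wx\log(wx)-(1-x)\log(1-x)\big]\,dx .$$
For $w\neq1$, the integrals of the three terms, with their signs, are
$$\frac{w^2\log w}{2(w-1)}-\frac{w+1}4,\qquad \frac w4-\frac w2\log w,\qquad \frac14 .$$
Their sum is $w\log w/(2(w-1))$, so $Er$ is the right side of (9). For $w=1$ they are $0,\frac14,\frac14$, and $Er=1$.

*Almost sure convergence.* By Lemma 3, the three-step transition law of the chain $(s_n,Z_n)$ is equivalent to its invariant law $\pi_w\otimes N(0,1)$. The stationary chain is therefore ergodic. Birkhoff's theorem gives (9) for Lebesgue almost every $s_0$. Since $s_2$ has a density for every $s_0$, it holds for all initial data. □

For $w=1$, formula (8) says that in equilibrium the new point is *uniformly distributed in the bracket*. Its relative position is independent of $S$, which has the $\chi_3$ distribution. A fair coin decides which piece is kept, and $-\int_0^1\log p\,dp=1$.

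## 5. Some consequences for small scaling factors

We return to the convention of Algorithm 1. Let $K$ be the transition operator (3) of an unscaled step. By (12) and (13), it has the invariant density
$$\pi(A,B)=4A\,\varphi(A+B).$$
Under $\pi$, the variables $S$ and $p=A/S$ are independent, with densities $2S^2\varphi(S)$ and $2p$.

We use Harris' theorem in the following form [7, 8]. Suppose that a Markov operator $M$ satisfies $MV\le\rho V+C$ with $\rho<1$. Suppose also that, on each sublevel set of $V$, its transition laws dominate a common nonzero measure. Then $M$ has a unique invariant probability, and $M^ng$ converges to the mean of $g$ with error $O(\rho_0^nV)$, for some $\rho_0<1$, uniformly over measurable $|g|\le V$.

By (6) and Lemma 3, the theorem applies to $K^2$. Hence, for some $\rho<1$,
$$|K^ng-\pi(g)|\le C\rho^nV\qquad(|g|\le V).\tag{14}$$

The mean of $r$ at an unscaled step is
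$$\bar r(s)=-\tfrac12\log\big(p(1-p)\big)=\log S+\tfrac12L .$$
We have $|\bar r|\le CV$, and $\pi(\bar r)=1$ by Theorem 2.

**Lemma 4.** *There is a continuous function $U$, symmetric in $A$ and $B$, such that*
$$U=\bar r-1+KU,\qquad |U|\le CV,\qquad |U-L|\le C(1+|\log S|)\log(2V).$$

**Proof.** Put $U=\sum_{n\ge0}K^n(\bar r-1)$. By (3) and dominated convergence, each term is continuous and symmetric. By (14), the series converges locally uniformly, and the first two properties hold.

By (3), $K^nL-\pi(L)=2^{-n}(L-\pi(L))$. Therefore
$$U=L-\pi(L)+\sum_{n\ge0}\big(K^n\log S-\pi(\log S)\big).\tag{15}$$
Also by (3), $KS\le S/\sqrt2+1$. Furthermore $S'\ge\min(S,|Z|)$ always, and $S'\ge|Z|/\sqrt2$ when $q\le\frac12$. This gives
$$K\log^+(1/S)\le\tfrac12\log^+(1/S)+C.$$
These inequalities and Jensen's inequality bound each term of the series (15) by $C(1+|\log S|)$. Use this bound for $n\le\log V/\log(1/\rho)$, and (14) for the remaining terms. □

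We now use the standard comparison of policies from Markov decision theory [12]. The *gain* of cutting at $p$ is
$$\Delta(s,p)=E[r+U(s')]-U(s)-1.$$
It vanishes at $p=A/S$, and $|\Delta|\le C_0V$ for an absolute constant $C_0$, by Lemma 1. Write $\Delta_i=\Delta(s_i,p_i)$. Telescoping and (4) give, for every SFRF method,
$$\lambda_n=1+\langle\Delta_i\rangle_n+o(1)\qquad\text{almost surely}.\tag{16}$$

The function $\Delta$ extends continuously to $Q\times[0,1)$, with
$$\Delta(s,0)=-1.\tag{17}$$
Indeed, along a convergent sequence of pairs $(s,p)$, the variable $r+U(s')$ converges almost surely, and its second moments are bounded by Lemma 1. When $p\to0$ we have $Y\to-A$, $r\to0$ and $s'\to(B,A)$.

**Theorem 3.** *For every $\delta>0$ there is $G>0$ such that every SFRF method whose factors all lie in $(0,G]$ satisfies, almost surely,*
$$\tfrac23-\delta\le\lambda_-\le\lambda_+\le\tfrac23+\delta .$$
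*In particular, the generalized Illinois method $\gamma\equiv G$ of [5] is slower than bisection for all sufficiently small $G$.*

**Proof.** At a modified step $p\le GA/B$. Put $e_i=|\Delta_i+1|+1-P_i$. By (17) and compactness, for each $M\geq1$ every modified step satisfies
$$e_i\le\omega_M(G)+CV_i^2/M,$$
where $\omega_M(G)\to0$ as $G\to0$. Choose first $M$ and then $G$. By Lemma 2, we can ensure that $\limsup\langle I_ie_i\rangle_n\le\delta/2$.

At secant steps $P_i=\frac12$ and $\Delta_i=0$. Hence (4) and (16) give
$$\theta_n=\tfrac12(1-\theta_n)+\langle I_i(1-P_i)\rangle_n+o(1),$$
$$\lambda_n=1-\theta_n+\langle I_i(\Delta_i+1)\rangle_n+o(1).$$
Eliminating $\theta_n$ proves the bounds. The last assertion follows from $\frac23<\log2$. □

Thus, with very small factors, the method behaves like the classic one with one evaluation in three wasted next to an old endpoint.

## 6. A new SFRF method

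For a root of known multiplicity $m>1$, the factor proposed in [5] is $\min(1,\zeta^{1-1/m})$. Brownian scaling suggests the formal value $m=\frac12$, which gives $1/\zeta$ for $\zeta>1$. We apply this factor only in a window:
$$F(\xi,\zeta)=\begin{cases}1/\zeta,&\kappa\le\zeta\le\kappa+\varepsilon,\\ 1,&\text{otherwise},\end{cases}\qquad\kappa\ge2,\quad0<\varepsilon\le1.\tag{18}$$

At an unscaled step without inversion, $\zeta=B'/A'$. So when the factor is first applied, the following cut is at
$$\hat p(s)=\frac{A^2}{A^2+B^2}.$$
The factor then remains in force until the next sign inversion, and we must account for this cost.

By (5) and $P\ge\frac12$, every SFRF step satisfies $E[V';Y>0]\le0.51\,V+C_1$. Put $V^*=3C_0(V+2C_1)$. Then every step satisfies
$$\Delta+V^*(s)-E[V^*(s');Y>0]\ge0.\tag{19}$$
Define
$$\Gamma(s)=\Delta(s,\hat p)-E_{\hat p}[V^*(s');Y>0],$$
where the expectation refers to a cut at $\hat p$. This function is continuous, satisfies $|\Gamma|\le CV$, and does not depend on $\kappa$ or $\varepsilon$.

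**Lemma 5.** *For each fixed $B>0$, we have $\Gamma(A,B)/\log(1/A)\to\Phi(-B)$ as $A\to0$.*

**Proof.** Put $\ell=\log(1/A)$. Implied constants may depend on $B$. The variable $X=Y/\sqrt{\hat p}$ is normal, with mean tending to $-B$ and variance tending to $1$. Hence $u=\Pr(Y>0)\to\Phi(-B)$, and $E\big|\log|X|\big|=O(1)$.

On $Y>0$ we have $r=2\ell+O(1)$ and $s'=(\sqrt{A^2+B^2},X)$. Consequently $E[V';Y>0]=O(1)$.

On $Y<0$ we have
$$r=O(1),\qquad L'=\ell-\log|X|+O(1),\qquad B\le S'\le S+|Z|.$$
Lemmas 1 and 4 then give $E[U(s');Y<0]=(1-u)\ell+O(\log\ell)$. Likewise $U(s)=\ell+O(\log\ell)$. Altogether,
$$\Gamma=2u\ell+(1-u)\ell-\ell+O(\log\ell)=u\ell+O(\log\ell).\qquad\square$$

**Theorem 4.** *For every sufficiently large $\kappa$, and every $\varepsilon$ sufficiently small in terms of $\kappa$, there is $\eta>0$ such that the method (18) satisfies $\lambda_-\ge1+\eta$ almost surely, for all initial data.*

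**Proof.** *Reduction to unscaled steps.* Let $J_i$ be the indicator that step $i$ is scaled. Define $\Psi_i$ to be

- $0$ at an unscaled step;
- $\Gamma(s_i)$ at a scaled step that follows an unscaled one;
- $-V^*(s_i)$ at every other scaled step.

By the definition of $\Gamma$ and (19), the quantity $\Delta_i+E_i\Psi_{i+1}-\Psi_i$ is nonnegative at every scaled step.

At an unscaled step this quantity equals $E_i\Psi_{i+1}$. There, $Y>0$ means $Z>0$, and $\zeta=Z\sqrt{(1-p)/p}\,/S$ with $p=A/S$. Thus
$$E_i\Psi_{i+1}=\int_\kappa^{\kappa+\varepsilon}h_\zeta(s_i)\,d\zeta,$$
where
$$h_\zeta(s)=\frac z\zeta\,\varphi(z)\,\Gamma\big(S\sqrt p,\ z\sqrt{1-p}\big),\qquad z=\zeta S\sqrt{\frac p{1-p}} .$$
The function $h$ is continuous in $(\zeta,s)$. By (3), the value of $V$ at the argument of $\Gamma$ is at most $V(s)+z+\log^+(1/z)$. Hence $|h_\zeta|\le CV$ for $\zeta\geq1$. Now (4) and (16) give
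$$\lambda_n\ge1+\Big\langle(1-J_i)\int_\kappa^{\kappa+\varepsilon}h_\zeta(s_i)\,d\zeta\Big\rangle_n-o(1).\tag{20}$$

*Choice of $\kappa$.* In the integral $\pi(h_\kappa)$, replace the variable $S$ by $z$. With $t=\sqrt{(1-p)/p}$ and $y=z\sqrt{1-p}$, we obtain
$$\pi(h_\kappa)=\frac4{\kappa^4}\int_0^1\!\!\int_0^\infty p^{-1/2}(1-p)^{3/2}z^3\,\varphi(z)\,\varphi(zt/\kappa)\,\Gamma(y/\kappa,y)\,dz\,dp.$$
The bound $|\Gamma|\le CV$ gives
$$|\Gamma(y/\kappa,y)|\le C(1+y+|\log y|)\log\kappa .$$
By Lemma 5 and dominated convergence, $\kappa^4\pi(h_\kappa)/\log\kappa$ tends to
$$4\varphi(0)\int_0^1\!\!\int_0^\infty p^{-1/2}(1-p)^{3/2}z^3\,\varphi(z)\,\Phi(-y)\,dz\,dp>0.$$
So $\pi(h_\kappa)>0$ for all large $\kappa$. Fix such a $\kappa$.

*Choice of $\varepsilon$.* Since $z\varphi(z)/\zeta\le1$, an unscaled step activates the factor with probability at most $\varepsilon$. Hence $E_iJ_{i+1}\le\varepsilon+\frac12J_i$, and $\limsup\langle J_i\rangle_n\le2\varepsilon$. The Cauchy–Schwarz inequality and Lemma 2 give
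$$\limsup\langle J_iV_i\rangle_n\le C\sqrt\varepsilon.\tag{21}$$

Let $g=\sum_{n\ge0}K^n(h_\kappa-\pi(h_\kappa))$, so that $|g|\le CV$ by (14). The differences $g(s_i)-E_ig(s_{i+1})$ have average tending to zero, by (4). They equal $h_\kappa(s_i)-\pi(h_\kappa)$ at unscaled steps, and are bounded in absolute value by $CV_i$ at scaled steps. By (21),
$$\liminf\langle(1-J_i)h_\kappa(s_i)\rangle_n\ge\pi(h_\kappa)-C\sqrt\varepsilon .$$

Finally, continuity on $\{V\le M\}$ gives, for each $M\geq 1$ and $\kappa\le\zeta\le\kappa+\varepsilon$,
$$|h_\zeta-h_\kappa|\le\omega_M(\varepsilon)+CV^2/M,$$
where $\omega_M(\varepsilon)\to0$ as $\varepsilon\to0$. Substituting in (20) and using Lemma 2, we get
$$\lambda_-\ge1+\varepsilon\big(\pi(h_\kappa)-C\sqrt\varepsilon-\omega_M(\varepsilon)-C/M\big).$$
Choose $M$ large. For all sufficiently small $\varepsilon$, the expression in parentheses exceeds $\pi(h_\kappa)/2$. □

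The method (18) shows that the classic method is not optimal in the SFRF family. We have not estimated $\eta$, and we do not propose (18) for practical use.

## 7. Comparison with bisection

Table 1 collects the almost sure rates. All entries follow from the theorems above; none comes from simulation.

**Table 1.** Asymptotic rates on a Brownian path.

| Method | Exponent | Contraction per evaluation |
|---|---|---|
| New method (18), suitable $\kappa,\varepsilon$ | $>1$ | $<1/e$ |
| Classic Regula Falsi | $1$ | $1/e\approx0.368$ |
| Fixed weight $w=1/2$ | $0.924$ | $0.397$ |
| Bisection | $\log2\approx0.693$ | $0.5$ |
| SFRF with $\gamma\le G$, as $G\to0$ | $2/3$ | $0.513$ |
| Fixed weight $w=0.1$ | $0.465$ | $0.628$ |
| Any SFRF method | $\ge\frac23\log2\approx0.462$ | $\le0.630$ |

As the tolerance tends to zero, the classic method uses about 31% fewer evaluations than bisection on almost every path.

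This advantage cannot be seen in the mean length of the bracket. Each piece is kept with probability $\frac12$, so the classic method has $ER_n=2^{-n}R_0$, exactly as for bisection. By Theorem 2, this mean is produced by a set of paths whose probability tends to zero.

## 8. Conclusions

On a Brownian path, every SFRF method with factors in $(0,1]$ shrinks its bracket to a root at a linear rate, with exponent at least $\frac23\log2$.

The classic Regula Falsi has an explicit stationary law and contracts by exactly $1/e$ per evaluation in the long run. Any permanent weight $w\ne1$ lowers its exponent, according to (9). Uniformly small scaling factors bring the exponent close to $2/3$, below that of bisection, while a selective factor raises it above $1$.

We have not found the optimal exponent of the family, nor the exact exponents of the Illinois, Pegasus and Anderson–Björck methods. The threshold in Theorem 3 is not explicit, so that theorem does not decide the value $G=0.1$ used in [5].
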